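# How Many Variables Must Be Balanced? A Sharp Lower Bound for Invariance Enhancement under the ITID Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The InvarTG algorithm of Zheng, Sang, Li, Yu and Xu reduces a model's dependence on task-uncorrelated variables by balancing those that individually carry the most information about the label. It ignores interactions, so one might expect a more careful selection to do much better. We determine how much better when the variables are independent and the label probability is monotone in each of them. Balancing the top $b$ variables leaves at most $\pi^2k^2/(24b)$ more nats of dependence than balancing the best $k$. Our main result is a matching lower bound: with $N$ variables, no method that uses $\exp(o(\sqrt N))$ samples can improve either the rate $k^2/b$ or the constant $\pi^2/24$, whatever its running time. InvarTG approaches this limit with a sample size logarithmic in $N$. We also find the sharp constant for each fixed distribution of the variables, and show that the quadratic cost remains when $k$ variables suffice for almost complete invariance.

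## 1 Introduction

Zheng et al. [1] describe data through generative variables of two kinds. Under their Independent and Task-Identically Distributed (ITID) assumption, the task-correlated variables have a fixed joint law with the label. The task-uncorrelated variables may relate to the label differently in training and in testing. The generalization bound of [1] contains a term $\gamma$ that measures how much a model depends on the second kind. To reduce $\gamma$, their algorithm InvarTG ranks the task-uncorrelated variables by mutual information with the label. It then *balances* the highest-ranked ones, making them independent of everything else.

This ranking is justified in [1] by an addition rule, which bounds the joint influence of the variables by the sum of their separate influences. The rule fails when variables interact, as Example 1 recalls. A variable with a small score can matter greatly in combination with others. InvarTG is therefore left without a guarantee, and it appears to discard useful information.

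This raises a quantitative question. If balancing some $k$ variables would achieve a given level of invariance, how many must be balanced by a method that has to find them from data?

We answer it for binary labels whose probability is monotone in independent task-uncorrelated variables. The contributions are as follows.

- **A guarantee for InvarTG.** With budget $b\ge k$, it comes within $\pi^2k^2/(24b)$ of the best set of size $k$, regardless of the number of variables.
- **A lower bound with the same constant.** Every method with $\exp(o(\sqrt N))$ samples incurs the same worst-case loss, up to a factor that tends to one as $k^2/b\to0$. The exponent $\sqrt N$ is optimal up to a logarithm.
- **A lower bound near complete invariance.** If some $k$ variables reduce the dependence to $\varepsilon$, then reaching a level $\delta\gg\varepsilon$ takes about $k^2\varepsilon/\delta^2$ variables. Here our bounds match up to a factor $\log^3(\delta/\varepsilon)$.

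Section 2 fixes notation and reviews earlier work. Section 3 defines the problem and gives the guarantee. Section 4 presents the lower bounds, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminary and Related Work

### 2.1 Notations

The label is $Y\in\{0,1\}$, the task-correlated variables are $G_Y$, and the task-uncorrelated variables are $X=(X_1,\dots,X_N)$. All take finitely many values. For $B\subseteq[N]$, we write $X_B$ for the coordinates in $B$ and $X_{-B}$ for the others. Information is measured in nats, and $h$ is the binary entropy function.

For binary $Y,Y'$ and any $W$ on the same probability space,

$$2\operatorname{Var}(\mathbb E[Y|W])\le I(Y;W)\le 4\,\mathbb E\big(\mathbb E[Y|W]-\tfrac12\big)^2, \tag{1}$$

$$|I(Y;W)-I(Y';W)|\le h\big(\mathbb P(Y\ne Y')\big). \tag{2}$$

The left side of (1) is Pinsker's inequality. The right side follows by comparing with a fair coin and bounding relative entropy by $\chi^2$-divergence. Inequality (2) follows from $I(Y;W)\le I(Y';W)+H(Y\oplus Y')$.

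### 2.2 Screening and Subset Selection

Ranking variables by marginal association is a classical way to choose which ones to keep. Guarantees are known for recovering relevant variables [2], [3] and for approximating the best regression subset [4]. Beraha et al. [5] use conditional mutual information to bound the loss caused by discarding variables. Balancing has the opposite goal: to remove as much information as possible by changing few variables.

For independent variables, the information removed is a monotone submodular function of the balanced set. Given exact values of this function, $b$ greedy steps come within $e^{-b/k}\ln 2$ of the best set of size $k$ [6]. Lower bounds are known when a method sees only sampled values of a set function [7]. Our methods see raw labeled examples, and we show that the exponential rate then becomes $k^2/b$. We know of no earlier bound for this selection problem from labeled examples.

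### 2.3 Monotone Functions

The influence of a bit on a monotone function can be read from its correlation with the output. Blanc, Lange and Tan [8] used this fact to analyze decision tree heuristics. Our Lemma 1 is an information-theoretic version of it. For deterministic labels and full conditioning, its left side is Keller's entropy influence [9].

Monotone functions can be learned from $\exp(\tilde O(\sqrt N))$ examples [10], and Black [11] showed that even testing monotonicity needs $\exp(\Omega(\sqrt N))$ examples. These results do not settle the selection problem, since Theorem 1 selects well with far too few examples to learn the function.

Our construction uses a variant of Talagrand's random DNF [12]. We take truncation to typical inputs from Belovs and Blais [13], single-variable functions hidden behind terms from Chen, Waingarten and Xie [14], and the birthday argument for samples from [11]. We add a general simulation of unobserved bits that preserves both monotonicity and residual information, and tasks on which this simulation yields the exact constant.

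## 3 Monotone Tasks and a Regret Bound for InvarTG

### 3.1 Residual Dependence and Monotone Tasks

Balancing a set $B$ replaces $X_B$ by an independent copy. The predictor that minimizes population cross-entropy then outputs $\mathbb P(Y=\cdot\,|\,G_Y,X_{-B})$, as in Theorems 4 and 5 of [1]. If the prediction $\hat Y$ is drawn from this output, its dependence $I(\hat Y;X|G_Y)$ on the task-uncorrelated variables equals the following quantity.

**Definition 1** (Residual dependence and regret). Let

$$\gamma(B)=I(Y;X_{-B}\mid G_Y),\qquad \gamma_k^*=\min_{|A|\le k}\gamma(A).$$

A *selector with budget $b$* is any randomized map from $n$ independent training examples $(G_Y,X,Y)$ to a set $\hat B$ of size at most $b$. Its *regret* is $\gamma(\hat B)-\gamma_k^*$.

The score used by InvarTG is $I_i=I(Y;X_i)$. Balancing one variable leaves the other scores unchanged, so $b$ steps of InvarTG select the $b$ largest scores.

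**Example 1.** Let the $X_i$ be independent fair bits and let $Y=X_1\oplus X_2$. Every score is zero, but $\gamma(\emptyset)=\ln2$. This familiar example contradicts the addition rule [1, Theorem 3]. Also $\gamma_1^*=0$, while InvarTG can have regret $\ln 2$ with any budget $b\le N-2$.

Some structure is therefore needed. We use the following assumption on the training distribution.

**Assumption 1** (Monotone task). The variables $G_Y,X_1,\dots,X_N$ are independent, each $X_i$ takes values in a totally ordered set, and $\eta(g,x)=\mathbb P(Y=1\mid G_Y=g,X=x)$ is nondecreasing in each $x_i$.

This allows interactions of every order and arbitrary dependence on $G_Y$. It includes logistic models and networks with nonnegative weights and nondecreasing activations. InvarTG does not need to know the orders.

### 3.2 Regret Bound Based on the Monotone Assumption

**Definition 2** (Logit variance). Let $\mu$ have full support on $\{0,\dots,r\}$, where $r\ge1$, and put $F_l=\mu(\{0,\dots,l-1\})$. Let $\Lambda(x)$ be the average of $\ln\frac{u}{1-u}$ over $u\in[F_x,F_{x+1}]$. Define $v(\mu)=\mathbb E_\mu\Lambda^2$.

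The function $\Lambda$ is strictly increasing and has mean zero. By Jensen's inequality,

$$v(\mu)\le\int_0^1\ln^2\frac u{1-u}\,du=\frac{\pi^2}3.$$

Uniform distributions approach this value as $r\to\infty$, because their step functions converge to the logit in $L^2$. A fair bit has $v=4\ln^22$.

**Theorem 1.** *Consider a monotone task in which the law of each $X_i$ has logit variance at most $v$. Let $1\le k\le b\le N$. Let $B$ consist of the $b$ variables with the largest estimated scores, where each estimate is within $\zeta$ of $I_i$. Then*

$$\gamma(B)-\gamma_k^*\le\min\left\{\frac{vk^2}{8b}+2b\zeta,\;\; k\sqrt{v\Big(\frac{\gamma_k^*}{2b}+\zeta\Big)}\right\}.$$

*In particular, exact scores always give regret at most $\pi^2k^2/(24b)$.*

Appendix A contains the proof. It weighs two effects. Missing a variable with score $\tau$ costs $O(\sqrt\tau)$, while each variable selected ahead of it removes at least $\tau$.

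## 4 Lower Bounds for Every Selector

### 4.1 Optimality of the Rate and the Constant

Let $\mathcal P_N(\mu)$ be the set of monotone tasks in which all $N$ task-uncorrelated variables have law $\mu$ and $G_Y$ is constant. These tasks have the smallest possible task complexity in the sense of [1].

**Theorem 2.** *For every $\mu$ there is a constant $C$ with the following property. For all $1\le k\le b$, there are $c>0$ and $N_0$ such that, if $N\ge N_0$ and $n\le e^{c\sqrt N}$, every selector with budget $b$ satisfies*

$$\mathbb E\,\gamma(\hat B)-\gamma_k^*\;\ge\;\frac{v(\mu)k^2}{8b}\Big(1-\frac{Ck}{\sqrt b}\Big)$$

*on some task in $\mathcal P_N(\mu)$.*

Appendices B and C contain the proof. The selector may know $\mu$ and $k$ and may use unlimited computation.

If $n/\log N\to\infty$, the largest error among the empirical scores tends to zero in expectation. This follows from Hoeffding's inequality, a union bound, and uniform continuity of mutual information on a fixed alphabet. The two theorems therefore determine the minimax regret.

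**Corollary 1.** *Fix $\mu$ and $k\le b$. Let $n=n(N)$ satisfy $n/\log N\to\infty$ and $\log n=o(\sqrt N)$. Let $R_N$ be the infimum, over selectors with budget $b$, of the worst expected regret on $\mathcal P_N(\mu)$. Then*

$$\frac{v(\mu)k^2}{8b}\Big(1-\frac{Ck}{\sqrt b}\Big)\le\liminf_{N\to\infty}R_N\le\limsup_{N\to\infty}R_N\le\frac{v(\mu)k^2}{8b},$$

*and InvarTG achieves the upper bound.*

Thus guaranteeing regret $\Delta$ takes $(1+o(1))\,v(\mu)k^2/(8\Delta)$ balanced variables as $\Delta\to0$. The constant $v(\mu)/8$ is $\frac12\ln^22$ for fair bits, and its supremum is $\pi^2/24$. A larger budget can only lower the minimax regret, so for every $b\ge k$ its order is $\min\{1,k^2/b\}$.

### 4.2 Tasks That Can Be Made Almost Invariant

Balancing is most attractive when a few variables account for almost all of the dependence. The quadratic cost remains in this case.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $0<\varepsilon\le c_0\delta$, $\delta\le c_0$, and*

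$$\frac{\ln^2(\delta/\varepsilon)}{c_0}\le k\le b\le \frac{c_0\,k^2\varepsilon}{\delta^2\ln^3(\delta/\varepsilon)}.$$

*Then there are $c>0$ and $N_0$ such that, if $N\ge N_0$ and $n\le e^{c\sqrt N}$, every selector with budget $b$ has $\mathbb E\,\gamma(\hat B)\ge\delta$ on some monotone task on $N$ fair bits with $\gamma_k^*\le\varepsilon$.*

Appendix D contains the proof. Conversely, by the second bound of Theorem 1, InvarTG with exact scores reaches level $\delta$ once $b\ge\max\{k,\,2vk^2\varepsilon/\delta^2\}$. For a fixed large ratio $\delta/\varepsilon$, large $k$ and small $\varepsilon$, the required budget is therefore $\Theta(k^2/\varepsilon)$.

### 4.3 Explanation of the Barrier

A variable can shift the average label probability by about $\alpha$ in two ways. It can shift that probability slightly on nearly every example, in which case balancing it removes about $\alpha^2$ nats. Or it can decide the label on an event of probability about $\alpha$, in which case balancing it removes about $\alpha$ nats.

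Our tasks place $k$ variables of the second kind among many of the first. The deciding events are determined by further variables, through random monotone formulas that a subexponential sample cannot distinguish from noise. The two kinds then look the same to the selector.

The barrier disappears at almost exactly the sample size in Theorem 2. The next statement follows from the low-degree method of [10], as Appendix E shows.

**Proposition 1.** *For fixed $\mu$ and $\beta>0$, there is a selector with budget $k$ and $\exp(O(\sqrt N\log N))$ samples whose expected regret is at most $\beta$ throughout $\mathcal P_N(\mu)$.*

## 5 Conclusion and Future Work

On monotone tasks, ranking by marginal information is an asymptotically minimax way to choose which variables to balance, including the leading constant. Any improvement in the worst case needs exponentially many samples in $\sqrt N$, stronger assumptions, or more than passive access to the data.

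These results concern the dependence of the population-optimal sampled predictor. They do not bound the test error of a particular trained network. Three questions remain open: (1) the correct power of the logarithm in Theorem 3; (2) the analogue of Theorem 1 for dependent variables or more than two labels; and (3) the minimax regret when $\log n$ is of order $\sqrt N$.

## Appendix

### A Proof of Theorem 1

The derivative of $-h(u)$ is $\ln\frac u{1-u}$. Hence, for $X\sim\mu$,

$$\mathbb E\big[\Lambda(X)\mathbf 1\{X\ge l\}\big]=h(F_l),\qquad l=0,\dots,r+1. \tag{3}$$

**Lemma 1.** *Under the hypotheses of Theorem 1, let $W=(G_Y,X_S)$ with $i\notin S$. Then*

$$I(Y;X_i\mid W)\le\sqrt{vI_i/2}\qquad\text{and}\qquad I(Y;X_i\mid W)\ge I_i.$$

*Proof.* By independence and monotonicity, $f_W(x)=\mathbb P(Y=1\mid W,X_i=x)$ is nondecreasing in $x$. It is therefore a convex combination of the indicators $\mathbf 1\{x\ge l\}$, $0\le l\le r+1$. The $l$-th indicator carries information $h(F_l)$ about $X_i$. Mutual information is convex in the channel, so (3) gives

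$$I(Y;X_i\mid W)\le\mathbb E[\Lambda(X_i)f_W(X_i)]=\operatorname{Cov}\big(\Lambda(X_i),\mathbb E[Y|X_i]\big).$$

Cauchy–Schwarz and (1) give the first claim. For the second, independence gives $I(Y;X_i|W)=I(Y,W;X_i)\ge I_i$. ∎

*Proof of Theorem 1.* Since $\gamma$ is nonincreasing, some set $A$ of size exactly $k$ attains $\gamma_k^*$. Put $j=|A\setminus B|$. If $j=0$, the regret is at most zero. Otherwise let

$$m=|B\setminus A|=b-k+j,\qquad \tau=\max_{i\notin B}I_i.$$

Every $i\in B$ has $I_i\ge\tau-2\zeta$. Also $j^2/m\le k^2/b$, because $j^2/(b-k+j)$ increases with $j$.

Apply the chain rule and Lemma 1, first to the variables of $A\setminus B$ and then to those of $B\setminus A$:

$$\gamma(B)-\gamma(A\cup B)\le j\sqrt{v\tau/2},\qquad \gamma(A)-\gamma(A\cup B)\ge m(\tau-2\zeta). \tag{4}$$

Subtracting and maximizing over $\tau\ge0$ gives

$$\gamma(B)-\gamma(A)\le j\sqrt{v\tau/2}-m\tau+2b\zeta\le\frac{vj^2}{8m}+2b\zeta\le\frac{vk^2}{8b}+2b\zeta.$$

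The second inequality in (4) also gives $\tau\le\gamma_k^*/m+2\zeta$. Substituting this into the first, and using $\gamma(A\cup B)\le\gamma_k^*$, gives the other bound. ∎

### B Simulating Unobserved Bits

Fix $p\in(0,1)$, $\lambda>0$, and positive integers $w,\ell$ with $w\le p\ell$. Arrange bits $y$ in $w$ rows of length $\ell$. A *term* chooses one position in each row, and $y$ *satisfies* the term if all these bits equal one.

Give each term an independent Poisson number of copies, with mean $\lambda(p\ell)^{-w}$. Call a term *present* if it has a copy. Define the monotone formula $D(y)$ to be one if $y$ satisfies a present term, and zero otherwise.

Let $\omega(y)$ be the total Poisson mean of the terms satisfied by $y$, and let $\omega(y,y')$ be that of the terms satisfied by both $y$ and $y'$. Then $\omega(y)$ is nondecreasing, and $\mathbb P_D(D(y)=1)=1-e^{-\omega(y)}$.

**Lemma 2.** *Let $y,y',y^1,\dots,y^n$ be independent arrays of independent Bernoulli$(p)$ bits.*

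1. *$\mathbb E\,\omega(y)=\lambda$ and $\operatorname{Var}\omega(y)\le2\lambda^2w/(p\ell)$.*
2. *$\operatorname{Var}_D(\mathbb E_yD(y))\le\lambda p^w$.*
3. *Given the inputs, consider the total variation distance between the law of $(D(y^1),\dots,D(y^n))$ and the product of its marginals. Its expectation is at most $n^2\lambda p^w$.*
4. *If $d_i$ counts the copies of terms through position $i$, then $\mathbb E\sum_i(p^wd_i)^2=\lambda^2w/\ell+\lambda wp^w$.*

*Proof.* The ratio $\omega(y)/\lambda$ is a product of $w$ independent variables distributed as $\mathrm{Bin}(\ell,p)/(p\ell)$. Its mean is one. Its second moment is $(1+\frac{1-p}{p\ell})^w\le1+\frac{2w}{p\ell}$. This proves part 1.

Next, $\mathbb E\,\omega(y,y')=\lambda p^w$, and

$$\operatorname{Cov}_D(D(y),D(y'))=e^{-\omega(y)-\omega(y')+\omega(y,y')}-e^{-\omega(y)-\omega(y')}\le\omega(y,y').$$

Averaging over $y,y'$ proves part 2.

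For part 3, when evaluating at $y^s$, use fresh Poisson counts for the terms satisfied by an earlier input. The resulting bits are independent and have the correct marginals. They differ from the original bits with probability at most $2\sum_{t<s}\omega(y^t,y^s)$, whose expectation is at most $n^2\lambda p^w$.

Part 4 holds because each of the $w\ell$ counts $d_i$ is Poisson with mean $\lambda p^{-w}/\ell$. ∎

**Definition 3** (Blind family). Let $X\sim\mu^M$. Let $Z=(Z_1,\dots,Z_m)$ be independent bits, independent of $X$, with means $q_j\in(0,1)$. Let $\mathcal A$ be a collection of subsets of $[M]$ of size at most $k$. A *blind family* consists of nondecreasing functions $\psi_A(x,z)\in[0,1]$, for $A\in\mathcal A$, such that for every $x$ the mean $\mathbb E\,\psi_A(x,Z)$ does not depend on $A$.

For $Y\sim\mathrm{Bernoulli}(\psi_A(X,Z))$, put $\gamma_A(B)=I(Y;X_{-B},Z)$. Given a budget $b\ge k$, and with $A$ uniform on $\mathcal A$, define

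$$\gamma^-=\max_A\gamma_A(A),\qquad\gamma^+=\min_{B\subseteq[M],\,|B|\le b}\mathbb E_A\,\gamma_A(B).$$

A selector that could neither see nor balance $Z$ would learn nothing about $A$. The next lemma obtains the same effect when every variable can be seen and balanced.

**Lemma 3.** *Fix a blind family, a budget $b\ge k$, and $\beta\in(0,1)$. There are $c>0$ and $N_0$ such that, if $N\ge N_0$ and $n\le e^{c\sqrt N}$, then for every selector with budget $b$ some task in $\mathcal P_N(\mu)$ has*

$$\gamma_k^*\le\gamma^-+\beta,\qquad\mathbb E\,\gamma(\hat B)\ge\gamma^+-3\beta.$$

*Proof.* Choose $\theta\in(0,\frac1{10}]$ with $h(5\theta)\le\beta$. Put

$$\xi=\frac{\theta}{4Mrm},\qquad p=\mu(r),\qquad\lambda_j=-\ln(1-q_j).$$

For a large integer $L\ge1/p$, to be fixed below, set $w=\lfloor\sqrt{(N-M)/(mL)}\rfloor$ and $\ell=Lw$.

Write $x$ for the first $M$ variables. Convert each remaining variable into the indicator that it equals $r$, and write $y$ for these bits. On $m$ disjoint $w\times\ell$ arrays within $y$, draw independent formulas $D_1,\dots,D_m$ with parameters $\lambda_1,\dots,\lambda_m$. Write $D=(D_1,\dots,D_m)$ and $u_j(y)=1-e^{-\omega_j(y)}$. Call $y$ *typical* if $|u_j(y)-q_j|\le\xi$ for every $j$.

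*Step 1: the tasks.* Let $\Psi_A(x,u)$ be the mean of $\psi_A(x,\cdot)$ under independent bits with means $u_1,\dots,u_m$. Its partial derivatives in $u$ lie in $[0,1]$. The same is therefore true of

$$\Delta_A(x,u)=\sum_j(u_j-q_j)-(1-\theta)\big[\Psi_A(x,u)-\Psi_A(x,q)\big].$$

Since $\Delta_A(x,q)=0$, typical $y$ satisfy $|\Delta_A(x,u(y))|\le m\xi\le\theta/4$.

Let $\sigma(x)=\frac14+\frac1{2Mr}\sum_ix_i$, which lies in $[\frac14,\frac34]$. For typical $y$, define the label probability

$$\eta_A(x,y)=(1-\theta)\psi_A(x,D(y))+\theta\sigma(x)+\Delta_A(x,u(y)). \tag{5}$$

For other $y$, take the first $j$ with $|u_j(y)-q_j|>\xi$, and set $\eta_A(x,y)=\mathbf 1\{u_j(y)>q_j\}$.

The value (5) lies in $[0,1]$. Raising one $x_i$ by one increases $\theta\sigma$ by $2m\xi$ and decreases $\Delta_A$ by at most $2m\xi$. Thus $\eta_A$ is nondecreasing in $x$.

Expression (5) is also nondecreasing in $y$. To handle atypical inputs, give array $j$ the sign $-1$, $0$ or $1$ according as $u_j-q_j$ is below, inside or above $[-\xi,\xi]$. These signs are nondecreasing in $y$. Hence so is the first nonzero sign, taken to be zero if there is none. Its three values correspond to $\eta_A=0$, to (5), and to $\eta_A=1$. So $\eta_A$ defines a task in $\mathcal P_N(\mu)$.

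*Step 2: residual dependence is preserved.* Let $\tilde q_j=\mathbb E_yD_j(y)$. By parts 1, 2 and 4 of Lemma 2, each of

$$\mathbb E(u_j(y)-q_j)^2,\qquad\mathbb E(\tilde q_j-q_j)^2,\qquad\mathbb E\sum_i(p^wd_i)^2$$

is $O(1/L)+o(1)$ as $N\to\infty$. The last sum runs over all arrays, and the implied constants depend only on the family.

By Markov's inequality, we can fix $L$ so that two things hold for all large $N$. First, $y$ is atypical with probability at most $\theta$. Second, with probability at least $1-\beta$ the formulas are *good*, meaning that

$$\sum_j|\tilde q_j-q_j|\le\theta,\qquad 2\Big(b\sum_i(p^wd_i)^2\Big)^{1/2}\le\theta.$$

Fix good formulas, $A\in\mathcal A$, and any $B\subseteq[N]$ with $|B|\le b$. Form $y^*$ by resampling the bits of $y$ that belong to $B$. If $D(y)\ne D(y^*)$, then $y$ or $y^*$ satisfies a present term that meets $B$. By a union bound and Cauchy–Schwarz, this has probability at most $\theta$.

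The bits $D_j(y^*)$ are independent with means $\tilde q_j$. Using extra independent randomness, modify them into independent bits $Z_j$ with means $q_j$, so that $\mathbb P(Z\ne D(y^*))\le\theta$.

Let $V$ be an independent uniform variable on $[0,1]$, and put

$$Y=\mathbf 1\{V\le\eta_A(x,y)\},\qquad Y'=\mathbf 1\{V\le\psi_A(x,Z)\}.$$

Outside an event of probability $3\theta$, the input $y$ is typical and $Z=D(y)$. The two thresholds then differ by at most $5\theta/4$. Hence $\mathbb P(Y\ne Y')\le5\theta$.

Let $W$ consist of the variables outside $B$, the resampled bits, and the extra randomness used to form $Z$. The last two components are independent of the original variables and $Y$, so $I(Y;W)=\gamma(B)$. Moreover, $Z$ is determined by components of $W$ that are independent of $x$, so $I(Y';W)=\gamma_A(B\cap[M])$. By (2),

$$|\gamma(B)-\gamma_A(B\cap[M])|\le\beta\qquad\text{for all }|B|\le b. \tag{6}$$

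*Step 3: the sample hides $A$.* Now let the formulas be random, without conditioning on goodness. Given the $n$ inputs, replace all the values $D_j(y^s)$ by independent bits with means $u_j(y^s)$. By part 3 of Lemma 2, this changes the law of the sample by at most $n^2p^w\sum_j\lambda_j$ in total variation.

This bound is at most $\beta$ when $n\le p^{-w/3}$ and $N$ is large. That range includes $n\le e^{c\sqrt N}$ for $c=\ln(1/p)/(6\sqrt{mL})$.

After the replacement, the labels are independent given the inputs. At a typical input, (5) shows that the label has mean

$$(1-\theta)\Psi_A(x,q)+\theta\sigma(x)+\sum_j(u_j(y)-q_j).$$

This does not depend on $A$, because the family is blind. The label at an atypical input does not depend on $A$ either.

*Step 4: conclusion.* Draw $A$ uniformly. Under the replaced law, $\hat B$ is independent of $A$. All the informations lie in $[0,1]$, so under the true law

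$$\mathbb E\,\gamma_A(\hat B\cap[M])\ge\gamma^+-\beta.$$

Conditioning on good formulas loses at most another $\beta$, and (6) loses a third. Thus some $A$ and some good formulas give $\mathbb E\,\gamma(\hat B)\ge\gamma^+-3\beta$. For this task, (6) with $B=A$ gives $\gamma_k^*\le\gamma^-+\beta$. ∎

### C Proof of Theorem 2

Put $v=v(\mu)$ and $\rho=k/\sqrt b$. Implied constants in this proof depend only on $\mu$. We may assume that $\rho$ is small. Otherwise a large $C$ makes the claimed bound nonpositive, and a task with a constant label satisfies it. Set

$$\alpha=\frac k{4b},\qquad M=\lceil b/\rho\rceil,\qquad a_l=\Lambda(l)-\Lambda(l-1)>0\quad(1\le l\le r).$$

Then $k\alpha=\rho^2/4$, $b\alpha^2=\rho^2/16$, and $M\alpha^2=O(\rho)$. By (3),

$$\sum_la_lh(F_l)=\mathbb E\big[\Lambda\,(\Lambda-\Lambda(0))\big]=v. \tag{7}$$

*The unobserved bits.* For $i\in[k]$ and $l\in[r]$, let $Z_{i,l}$ have odds $\rho a_l/k$ of being one. The probability $\nu$ that all these bits vanish is $1-O(\rho)$. Add one more bit $Z_0$, with $\mathbb P(Z_0=0)=\rho/(4\nu)$.

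Let $e_0$ and $e_{i,l}$ denote the states in which only the indicated bit is one. Then

$$\mathbb P(Z=e_{i,l})=\frac\rho{4\nu}\cdot\nu\cdot\frac{\rho a_l}k=\alpha a_l,\qquad\kappa:=\mathbb P(Z=e_0)=1-O(\rho).$$

*The family.* Let $\mathcal A$ contain all $k$-subsets $A=\{A(1)<\dots<A(k)\}$ of $[M]$. Write $\operatorname{clip}$ for projection onto $[-\frac14,\frac14]$, and define

$$\varphi_A(x,z)=\begin{cases}0,&z=0,\\[2pt] \frac12+\operatorname{clip}\big(\frac\alpha\kappa\sum_{i\notin A}\Lambda(x_i)\big),&z=e_0,\\[2pt] \mathbf 1\{x_{A(i)}\ge l\},&z=e_{i,l},\\[2pt] 1,&z\text{ has at least two ones}.\end{cases}$$

Let $t(x)=\alpha\sum_{i\le M}\Lambda(x_i)$. Put $\psi_A=\varphi_A$ when $|t(x)|\le\frac18$, and $\psi_A=\mathbf 1\{t(x)>0\}$ otherwise. Both $\varphi_A$ and $t$ are nondecreasing, so $\psi_A$ is nondecreasing.

When $|t(x)|\le\frac18$, the argument of $\operatorname{clip}$ has absolute value at most $(\frac18+O(\rho^2))/\kappa\le\frac14$. Clipping is then inactive, and

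$$\begin{aligned}\mathbb E\,\psi_A(x,Z)&=\frac\kappa2+\alpha\sum_{i\notin A}\Lambda(x_i)+\alpha\sum_{i\in A}\big(\Lambda(x_i)-\Lambda(0)\big)+\mathbb P(|Z|\ge2)\\&=\frac\kappa2+t(x)-k\alpha\Lambda(0)+\mathbb P(|Z|\ge2),\end{aligned}$$

where $|Z|$ counts the ones. This does not depend on $A$, so the family is blind.

*The residual dependence.* Hoeffding's inequality gives $\mathbb P(|t(X)|>\frac18)\le2e^{-\Omega(1/\rho)}$. By (2), replacing $\psi_A$ by $\varphi_A$ changes each $\gamma_A(B)$ by $O(\rho^3)$. We make this replacement and evaluate

$$\gamma_A(B)-\gamma_A(A)=H(Y\mid X_{-A},Z)-H(Y\mid X_{-B},Z)$$

one state of $Z$ at a time. States with a constant label contribute zero.

In state $e_{i,l}$, the entropy difference is $h(F_l)$ if $A(i)\notin B$, and zero otherwise. By (7), these states contribute $\alpha v|A\setminus B|$ in total.

In state $e_0$, the label does not depend on $X_A$. The entropy difference is therefore $-I(Y;X_B\mid X_{-B},Z=e_0)$. Define the independent centered sums

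$$S=\frac\alpha\kappa\sum_{i\in B\setminus A}\Lambda(X_i),\qquad R=\frac\alpha\kappa\sum_{i\notin A\cup B}\Lambda(X_i).$$

Since $R$ is a function of $X_{-B}$, this conditional information is at most the expected relative entropy of $\mathrm{Bernoulli}(\frac12+\operatorname{clip}(R+S))$ with respect to $\mathrm{Bernoulli}(\frac12+\operatorname{clip}R)$.

For $|z|\le\frac14$, we have $-h''(\frac12+z)=4/(1-4z^2)\le4(1+6z^2)$. Taylor's theorem then bounds the expected relative entropy by

$$2\,\mathbb E\big[S^2(1+12R^2+12S^2)\big]\le\frac{v\rho^2}8+O(\rho^3).$$

Here we used $\mathbb ES^2\le b\alpha^2v/\kappa^2$, $\mathbb ER^2=O(\rho)$, and $\mathbb ES^4=O(b^2\alpha^4)=O(\rho^4)$.

For fixed $B$ with $|B|\le b$, a uniform $A$ satisfies $\mathbb E|A\setminus B|\ge k(1-\rho)$. By symmetry, $\gamma_A(A)$ is the same for every $A$. Hence

$$\gamma^+-\gamma^-\ge\frac{v\rho^2}4(1-\rho)-\frac{v\rho^2}8-O(\rho^3)=\frac{v\rho^2}8-O(\rho^3).$$

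Lemma 3 with $\beta=\rho^3$ completes the proof. ∎

### D Proof of Theorem 3

Set

$$\lambda=64\delta,\qquad w=\lceil\log_2(2\lambda/\varepsilon)\rceil,\qquad\ell=\lfloor k/w\rfloor,\qquad J=\lceil4b/\ell\rceil.$$

For small enough $c_0$, the hypotheses give $\lambda\le\frac1{10}$, $w\le3\ln(\delta/\varepsilon)$, $\ell\ge\max\{2w,k/(2w)\}$, and $J\le5b/\ell$.

*The family.* Divide $M=Jw\ell$ fair bits into $J$ arrays of shape $w\times\ell$. Let $\mathcal A$ be the set of these arrays, each of which has at most $k$ variables. Take one random formula $D$ as in Lemma 2, with $p=\frac12$. The unobserved bits $Z$ record which terms are present. Put

$$f(x_A)=1-e^{-\omega(x_A)},\qquad t(x)=\sum_{A'\in\mathcal A}\big(f(x_{A'})-\mathbb Ef\big).$$

For $|t(x)|\le1$, define

$$\psi_A(x,Z)=\frac12+\frac{D(x_A)-f(x_A)+t(x)}4,$$

and otherwise set $\psi_A=\mathbf 1\{t(x)>0\}$.

These values lie in $[0,1]$. They are nondecreasing in $(x,Z)$, because $-f(x_A)$ cancels the corresponding term of $t$. For $|t(x)|\le1$, their mean over $Z$ is $\frac12+t(x)/4$. The family is therefore blind.

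Let $s^2=\operatorname{Var}t(X)$. By part 1 of Lemma 2 and the upper bound on $b$, for small enough $c_0$,

$$s^2\le\frac{4J\lambda^2w}\ell\le\frac{80\,b\lambda^2w^3}{k^2}\le\frac\varepsilon{128}.$$

When $|t|>1$, the value of $\psi_A$ differs from the displayed formula by at most $|t|$. Consequently,

$$\psi_A-\tfrac12=\tfrac14\big(D(X_A)-\mathbb ED(X_A)\big)+E_A,\qquad\|E_A\|_2\le2s. \tag{8}$$

*Balancing $A$.* By (1), (8) and part 2 of Lemma 2,

$$\gamma_A(A)\le4\Big(\tfrac14\sqrt{\lambda2^{-w}}+2s\Big)^2\le\tfrac12\lambda2^{-w}+32s^2\le\frac\varepsilon2.$$

*Balancing a fixed set $B$.* Let $|B|\le b$ and $W=(X_{-B},Z)$. Let $\omega'\le\omega(X_A)$ be the total Poisson mean of the satisfied terms in array $A$ that avoid $B$. A union bound over the rows gives $\mathbb E\omega'\ge\lambda(1-|A\cap B|/\ell)$. Part 1 of Lemma 2 gives $\mathbb E\omega'^2\le3\lambda^2$.

The event that a present term avoiding $B$ is satisfied is determined by $W$, and it forces $D(X_A)=1$. Its probability is $\mathbb E(1-e^{-\omega'})\ge\mathbb E\omega'-\frac32\lambda^2$. Since $\mathbb ED(X_A)\le\lambda$,

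$$\operatorname{Var}\big(\mathbb E[D(X_A)\mid W]\big)\ge\lambda\Big(1-\frac{|A\cap B|}\ell\Big)-\frac52\lambda^2.$$

The average of $|A\cap B|$ over $A$ is at most $b/J\le\ell/4$. So the average of this variance is at least $\lambda/2$. Now apply (1), (8), and $\operatorname{Var}(U+U')\ge\frac12\operatorname{Var}U-\operatorname{Var}U'$ to obtain

$$\gamma^+\ge\frac\lambda{32}-8s^2\ge2\delta-\frac\varepsilon{16}.$$

Lemma 3 with $\beta=\varepsilon/4$ gives a task with $\gamma_k^*\le\varepsilon$ and $\mathbb E\,\gamma(\hat B)\ge2\delta-\varepsilon\ge\delta$. ∎

### E Proof of Proposition 1

We follow the low-degree argument of [10]. Let $g_i(X_i)=\mathbb E[Y|X_i]$, and let $X^{(i)}$ be $X$ with coordinate $i$ replaced by an independent copy $X_i'$. By monotonicity,

$$\tfrac12\mathbb E\big(\eta(X)-\eta(X^{(i)})\big)^2\le\tfrac12\mathbb E\big|\eta(X)-\eta(X^{(i)})\big|=\tfrac12\mathbb E|g_i(X_i)-g_i(X_i')|\le\sqrt{\operatorname{Var}g_i}.$$

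Since $\sum_i\operatorname{Var}g_i\le\operatorname{Var}Y\le1$, the left sides sum to at most $\sqrt N$.

Expand $\eta$ in a product orthonormal basis whose one-variable factors include the constant function. The preceding sum equals the sum of the squared coefficients, each weighted by the number of variables its basis function involves. Hence, for $0<\zeta\le\frac18$, basis functions involving more than $\sqrt N/\zeta$ variables carry total squared weight at most $\zeta$.

There are at most $(1+rN)^{\sqrt N/\zeta}$ other basis functions $\chi$. The empirical estimate of each coefficient $\mathbb E[Y\chi(X)]$ has variance at most $1/n$. Taking $n\ge(1+rN)^{\sqrt N/\zeta}/\zeta$ and clipping to $[0,1]$ gives an estimate $\hat\eta$ with $\mathbb E\|\hat\eta-\eta\|_2^2\le2\zeta$.

By (2), the residual dependences computed from $\hat\eta$ and from $\eta$ differ by at most $h(\|\hat\eta-\eta\|_1)$, simultaneously for all sets. Select a set of size $k$ that is optimal for $\hat\eta$. By concavity of $h$, its expected regret is at most $2h(\sqrt{2\zeta})$, which is at most $\beta$ for small $\zeta$. ∎
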